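\documentclass[a4paper,notitlepage,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,top=2.5cm,right=3cm,bottom=3.3cm]{geometry}

\def\1{\mathbf{1}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Nb{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Packet Losses Can Improve Distributed Minimum Variance\\ Estimation of a Constant Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed estimator of Fischione, Speranzon, Johansson and Sangiovanni-Vincentelli lets each sensor form the minimum variance combination of the estimates and measurements that reach it. We ask whether this rule works best when every packet arrives. We study it for a constant signal, with exact error covariances and without the norm constraint that controls the tracking bias. The answer is negative, by an unbounded factor. On a connected vertex-transitive network with $N$ nodes, neighborhoods of size $D$ and perfect links, an estimate gains in the long run the precision of $2D-D^2/N$ measurements per time step. Suppose now that the network has small diameter and consists of large clusters whose neighborhoods overlap little, and that each packet is lost independently with probability $\lambda/D$, where $\lambda\le1$. We prove that the gain per step is then almost surely at least $2D/(1-\lambda+O(\ln\ln N/\ln N))$. Thus, on explicit Cayley graphs, a vanishing loss probability divides the long-run variance by a factor of order at least $\ln N/\ln\ln N$. The cause is a branching process of lost packets. We also show that on every connected network of clusters of size $m\ge4$, suitable non-identical loss probabilities give at least a fraction $1-3/m$ of the centralized precision.
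\end{abstract}

\section{Introduction}
\label{sec:intro}

The nodes of a wireless sensor network can estimate a physical quantity without a fusion center, by repeatedly combining their own data with those of their neighbors. Radio links drop packets, and the analysis of such schemes usually aims at showing that the losses do little harm. The network with perfect links serves as the ideal case.

This view is especially natural for the estimator of~\cite{FSJS}. There, each node chooses its weights at every step so as to minimize its error variance, given the packets it has received. A lost packet shrinks the feasible set of this minimization, so it cannot help its intended receiver at that step. Accordingly, the variance bound of~\cite{FSJS} increases with the loss probability. A loss, however, also changes what the receiver will transmit next, and the bound does not capture that effect.

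In this paper we ask whether perfect links are best for the minimum variance rule in the long run. We take a constant signal, for which the norm constraint of~\cite{FSJS} is not needed, and we omit that constraint. We assume that the weights are computed from the exact covariances. Performance is measured by the information rate $R$, defined so that the variance at time $t$ is asymptotically at most $\sigma^2/(Rt)$. A fusion center has $R=N$. A node that only averages the measurements of the $D$ members of its neighborhood has $R=D$.

With perfect links, every connected vertex-transitive network has $R=2D-D^2/N$ (Proposition~\ref{prop:perfect}). We compare this value with the rate under losses in clustered networks, where the nodes come in groups of $m$ that share the same neighborhood.
\begin{itemize}
\item Suppose that the clusters are polynomially large, that their neighborhoods have polynomially small overlap, and that the diameter is at most $\ln N$. If all links lose packets independently with the same probability $\lambda/D$, $0<\lambda\le1$, then for large $N$, almost surely,
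\[
R\ \ge\ \frac{2D}{1-\lambda+O(\ln\ln N/\ln N)}
\]
(Theorem~\ref{thm:iid}). This is our main result. At $\lambda=1$, when a node misses about one packet per step, the ratio $R/D$ tends to infinity with $N$.
\item On every connected clustered network with $m\ge4$, there are non-identical loss probabilities for which $R\ge(1-3/m)N$ almost surely (Theorem~\ref{thm:nonid}). On a ring of clusters, the improvement over perfect links is linear in $N$.
\end{itemize}

\subsection{Related Work}

The estimator was introduced for perfect links in~\cite{SFJS} and extended to independent losses in~\cite{FSJS}. The simulations of~\cite{FSJS} include a heuristic filter whose bias decreases as losses increase. The effect studied here concerns the variance obtained with the optimal weights. It is a property of the locally optimal rule: Kar and Moura~\cite{KM} show that other weights attain the centralized asymptotic variance, also under link failures.

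Repeated minimum variance fusion of a single round of measurements was studied by Mossel and Tamuz~\cite{MT}. We use their projection viewpoint and their idea of averaging over a transitive graph. Locally optimal estimates are known to lose information in feedforward networks~\cite{SBBMJ} and in hierarchies with noisy links~\cite{DR}.

The closest results come from social learning. Dasaratha and He~\cite{DH} prove that in symmetric generations networks, Bayesian agents accumulate fewer than two signals per generation, because new information is confounded with a common past. Proposition~\ref{prop:perfect} is the counterpart of their theorem in our model, and we use it only as a baseline. They also show that isolating groups of agents can benefit the agents who observe those groups. Dasaratha, Golub and Hak~\cite{DGH} show, for a changing state, that confounding can be overcome when every agent observes many neighbors of at least two different signal precisions. The underlying operation, subtracting one estimate from another to cancel shared information, also appears in~\cite{ER} and in the channel filter of~\cite{GD}. Theorem~\ref{thm:nonid} builds on these ideas.

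Those remedies rely on different sensors, a designed asymmetry, or additional memory. In Theorem~\ref{thm:iid} all sensors and all links are statistically identical, the graph may be vertex-transitive, and every node benefits. The difference created by one loss is worth only one measurement, and the gain comes from the accumulation of such differences along chains of losses. We know of no earlier result in which i.i.d.\ losses improve a locally optimal estimator by an unbounded factor.

Section~\ref{sec:problem} states the model. Section~\ref{sec:estimator} describes the estimator geometrically and treats perfect links. Identical and non-identical losses are analyzed in Sections~\ref{sec:iid} and~\ref{sec:nonid}. Section~\ref{sec:perf} compares the rates on Cayley graphs, and Section~\ref{sec:concl} lists open questions.

\subsection{Notation}

We work with finitely supported real arrays indexed by pairs (node, time). Their standard basis is $e_{j,t}$, their inner product is $\ip{\cdot}{\cdot}$, and $\ip{\1}{v}$ is the sum of the entries of $v$. The symbol $\1$ also denotes a finite vector of ones. We write $\|\cdot\|$ for the Euclidean and spectral norms, $[v_i]_{i\in I}$ for the matrix with columns $v_i$, and $V\ominus U$ for the orthogonal complement of $U$ in $V$. A uniform average is denoted by $\avg$. Probabilities and expectations refer to the packet losses.

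\section{Problem Formulation}
\label{sec:problem}

The network is a connected undirected graph on $N$ nodes, and $\Nb_i$ consists of node $i$ and its neighbors. At time $t=0,1,\dots$, node $i$ measures $u_i(t)=d+v_i(t)$, where $d$ is an unknown constant. The noises are centered Gaussian variables with variance $\sigma^2$, independent over nodes and times.

At time $t\ge1$, node $j$ broadcasts the packet $(x_j(t-1),u_j(t))$. A neighbor $i$ receives it with probability $p_{ij}>0$, independently over directed links and times, and independently of the noise. Let $S_i(t)\subseteq\Nb_i\setminus\{i\}$ be the set of senders whose packets $i$ loses. We say that $i$ \emph{hears} the nodes of $\Nb_i(t)=\Nb_i\setminus S_i(t)$. The estimates are $x_i(0)=u_i(0)$ and
\begin{equation}\label{eq:filter}
x_i(t)=\sum_{j\in\Nb_i(t)}\bigl(k_{ij}(t)x_j(t-1)+h_{ij}(t)u_j(t)\bigr),\qquad
\sum_{j\in\Nb_i(t)}\bigl(k_{ij}(t)+h_{ij}(t)\bigr)=1 .
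\end{equation}
The weights minimize the variance of $x_i(t)$, given the losses in the network up to time $t$. Thus each node uses the exact covariance matrix of the estimates it receives. This matrix depends on the loss history and not on the measured values. The implementation in~\cite{FSJS} estimates it from data, a step that we do not model.

Write the resulting variance as $\sigma^2/I_i(t)$. The \emph{information rate} is
\[
R=\liminf_{t\to\infty}\ \frac1t\min_i I_i(t).
\]

\begin{remark}
In~\cite{FSJS} the matrix $K(t)=(k_{ij}(t))$ is also required to satisfy $\|K(t)\|\le\gamma_{\max}<1$, in order to bound the bias caused by variations of the signal. For a constant signal, \eqref{eq:filter} is already unbiased. The constraint would even prevent consistency. Indeed, it gives $\1^TK(t)\1\le\gamma_{\max}N$, so some node puts total weight at least $1-\gamma_{\max}$ on current measurements and has variance at least $\sigma^2(1-\gamma_{\max})^2/N$.
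\end{remark}

A \emph{clustered network} $H[m]$ is built from a connected graph $H$ with at least two vertices. Each vertex is replaced by a cluster of $m$ nodes, and two nodes are neighbors when their clusters are equal or adjacent. We write $a\sim b$ when the clusters $a,b$ are equal or adjacent, $[i]$ for the cluster of node $i$, and $\Nb_a$ for the common neighborhood of the nodes of $a$. If $H$ is vertex-transitive, so is $H[m]$.

\section{The Minimum Variance Estimator}
\label{sec:estimator}

\subsection{Information Vectors}

For a finite-dimensional space $V$ of arrays, let $\Pi(V)$ be the unique $y\in V$ such that $\ip{\1-y}{v}=0$ for all $v\in V$. For $v\in V$ and for a subspace $U\subseteq V$,
\begin{equation}\label{eq:proj}
\|\Pi(V)\|^2=2\ip{\1}{v}-\|v\|^2+\|\Pi(V)-v\|^2,\qquad \Pi(V)=\Pi(U)+\Pi(V\ominus U).
\end{equation}
Define $z_i(0)=e_{i,0}$ and
\begin{equation}\label{eq:z}
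z_i(t)=\Pi\bigl(\spn\{z_j(t-1):j\in\Nb_i(t)\}\bigr)+\sum_{j\in\Nb_i(t)}e_{j,t}.
\end{equation}

\begin{lemma}\label{lem:basic}
The coefficients of the measurements in $x_i(t)$ form the array $z_i(t)/I_i(t)$, and $I_i(t)=\|z_i(t)\|^2=\ip{\1}{z_i(t)}\le N(t+1)$. If $i$ hears $j$ at time $t$, then
\begin{equation}\label{eq:pyth}
I_i(t)-I_j(t-1)=\|z_i(t)-z_j(t-1)\|^2\ge1 .
\end{equation}
Moreover, $R=\liminf_t\max_iI_i(t)/t$ almost surely.
\end{lemma}

\begin{proof}
We use induction on $t$. Let $V$ be spanned by $z_j(t-1)$ and $e_{j,t}$ for $j\in\Nb_i(t)$, so that $z_i(t)=\Pi(V)$. The coefficient arrays allowed by~\eqref{eq:filter} are the $v\in V$ with $\ip{\1}{v}=\ip{z_i(t)}{v}=1$, and their variance is $\sigma^2\|v\|^2$. The minimizer is $z_i(t)/\|z_i(t)\|^2$. It has at most $N(t+1)$ nonzero entries, which gives the bound on $I_i(t)$. Equation~\eqref{eq:pyth} is~\eqref{eq:proj} with $v=z_j(t-1)$.

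By the Borel--Cantelli lemma, almost surely the interval $[t-\sqrt t,t]$ contains $N$ consecutive steps without losses for all large $t$. Then~\eqref{eq:pyth} gives $\min_iI_i(t)\ge\max_iI_i(\lfloor t-\sqrt t\rfloor-1)$, and the last claim follows.
\end{proof}

\subsection{Perfect Links}

\begin{proposition}\label{prop:perfect}
Let the network be vertex-transitive with $|\Nb_i|=D$, and let no packet be lost. Then $I_i(t)=(2D-D^2/N)\,t+O(\ln t)$ as $t\to\infty$.
\end{proposition}

\begin{proof}
By symmetry, $I_i(t)=I(t)$ for all $i$. Put $\bar z(t)=\avg_iz_i(t)$, $Q(t)=\|\bar z(t)\|^2$ and
\[
\omega(t)=I(t)-Q(t)=\avg_i\|z_i(t)-\bar z(t)\|^2,\qquad g_t=I(t)-I(t-1)-D .
\]
Below, $I,Q,\omega,\bar z$ without an argument are taken at time $t-1$. Let $y_i$ be the first term in~\eqref{eq:z}. The array $\avg_iy_i$ is a combination of the $z_j(t-1)$ and is invariant under automorphisms. Averaging its coefficients over the automorphism group shows that it equals $s\bar z$ for some scalar $s$. Hence $I(t)=sI+D$ and $Q(t)=s^2Q+D^2/N$. Substituting $s=1+g_t/I$, we obtain
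\begin{align}
\omega(t)-\omega&=D-D^2/N-g_t+\beta_t,\label{eq:omega}\\
I(t)+\omega(t)-I-\omega&=2D-D^2/N+\beta_t,\label{eq:sum}
\end{align}
where $\beta_t=2g_t\omega/I-g_t^2Q/I^2$.

By~\eqref{eq:proj}, $\|y_i-z_j(t-1)\|^2=g_t$ for $j\in\Nb_i$. The vectors of adjacent nodes are therefore within distance $2\sqrt{g_t}$, so $\omega\le4N^2g_t$. Since $I(t)\le N(t+1)$, we have $g_t\le2N$, and thus $\omega\le8N^3$, for infinitely many $t$. If $\omega\le8N^3$ and $I\ge32N^3$, then $\beta_t\le g_t/2$, and~\eqref{eq:omega} gives
\[
\omega(t)\le\Bigl(1-\frac1{8N^2}\Bigr)\omega+N\le8N^3 .
\]
As $I(t)\ge t+1$, the sequence $\omega(t)$ is bounded.

By symmetry, $\ip{\bar z}{z_j(t-1)}=Q$ for every $j$. So $\Pi$ of the span of all the $z_j(t-1)$ is $(I/Q)\bar z$, and $I+g_t=\|y_i\|^2\le I^2/Q$. Thus $g_t\le\omega I/(I-\omega)$ is bounded as well. Therefore $\beta_t=O(1/t)$, and summing~\eqref{eq:sum} completes the proof.
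\end{proof}

\section{Identical Loss Probabilities}
\label{sec:iid}

In this section the network is $H[m]$ with $H$ regular. Let $r$ be the number of clusters $b\sim a$, so that $D=|\Nb_a|=mr$. Let $\kappa\ge1$ be the largest number of clusters contained in both $\Nb_a$ and $\Nb_b$ for $a\ne b$.

\begin{theorem}\label{thm:iid}
For every $\alpha\in(0,1)$ there are constants $C$ and $N_0$ with the following property. Suppose that $N\ge N_0$ and
\begin{equation}\label{eq:assume}
m\ge N^\alpha,\qquad \kappa/r\le N^{-\alpha},\qquad \operatorname{diam}H\le\ln N .
\end{equation}
If every link has loss probability $q=\lambda/D$ with $0<\lambda\le1$, then almost surely
\[
R\ \ge\ \frac{2D}{1-\lambda+C\ln\ln N/\ln N}.
\]
\end{theorem}

We first describe the mechanism. Put $V_a(t)=\spn\{z_i(t):i\in\Nb_a\}$. A node of cluster $a$ that loses nothing at time $t$ holds the vector
\[
Z_a(t)=\Pi(V_a(t-1))+\sum_{j\in\Nb_a}e_{j,t},
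\]
which is determined by the losses up to time $t-1$. The \emph{deficit} of node $i$ is
\[
\eta_i(t)=Z_{[i]}(t)-z_i(t).
\]
Any receiver that hears both $i$ and a node of $[i]$ that lost nothing can form this difference, in which the common past cancels. It can then use the deficit with full weight. If a receiver loses the packet of $i$, it misses this deficit as well as the measurement of $i$, and both become part of its own deficit. Deficits therefore grow like a branching process with mean offspring $\lambda$.

This description is only approximate, since the optimal weights couple all received vectors and the past may be arbitrarily ill-conditioned. We show that it is accurate for most nodes with a short history of losses, whatever the past. The proof of Theorem~\ref{thm:iid} follows four lemmas.

\subsection{Loss Trees}

Let $L=\ln N$. We write $x\lesssim y$ if $x\le L^{c}y$ for an absolute constant $c$. An absolute constant $C_0\ge1$ will be fixed in the proof of Lemma~\ref{lem:main}. Put
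\[
n=\Bigl\lfloor\frac{\alpha L}{20C_0\ln L}\Bigr\rfloor,\qquad
\rho=N^{-\alpha/2},\qquad\theta=N^{-\alpha/4},\qquad\delta_t=N^{-\alpha/8}L^{C_0t}.
\]
Throughout, $N$ is large in terms of $\alpha$. In particular,
\begin{equation}\label{eq:params}
n+2\le L,\qquad\delta_{n+1}\le N^{-\alpha/16},\qquad(\kappa/r)L^{n+5}\le\rho .
\end{equation}

Draw an arc from the point $(i,t)$ to the point $(j,t-1)$ whenever $j\in S_i(t)$. Let $T_i(t)$ be the subgraph reachable from $(i,t)$, including that point, and let $|T_i(t)|$ be its number of points. Define
\[
\chi_i(t)=\sum_{(j,s)\in T_i(t)}e_{j,s+1},\qquad\xi_i(t)=\chi_i(t)-e_{i,t+1}.
\]
The array $\xi_i(t)$ is the deficit predicted by the description above. Let
\[
W(t)=\frac1N\sum_i|T_i(t)|,
\]
where the sum is restricted to those $i$ for which $T_i(t)$ is a tree of height at most $n$ with at most $L^4$ points. For $t>n$, $W(t)$ is a fixed function of the losses at times $t-n,\dots,t$. Denote its mean by $\bar W$.

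\begin{lemma}\label{lem:gw}
$\displaystyle\bar W\ge\frac1{1-\lambda+6/(n+2)}-\frac2L$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be a Galton--Watson tree with Poisson$(\lambda)$ offspring. Explore $T_i(t)$ point by point, and stop if more than $L^4$ points have been found or the height exceeds $n$. The number of arcs leaving a point is binomial, within total variation distance $2q$ of Poisson$(\lambda)$. The probability that one of them leads to a point already found is at most $L^4q$. The exploration can thus be coupled with that of $\mathcal T$, except with probability $3L^8q$. This changes the mean in question by at most $3L^{12}q\le1/L$.

The size of generation $s$ of $\mathcal T$ has second moment at most $s+1$. Hence the total size of generations $0,\dots,n$ has second moment at most $(n+1)^3\le L^3$, and dropping the restriction to $L^4$ points changes the mean by at most $1/L$. So $\bar W\ge\nu_n-2/L$, where $\nu_s$ is the expectation of $|\mathcal T|$ times the indicator that the height is at most $s$.

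Let $\pi_s$ be the probability that the height is at most $s$, and put $\pi_{-1}=\nu_{-1}=0$. Poisson thinning gives
\[
\pi_s=e^{-\lambda(1-\pi_{s-1})},\qquad\nu_s=\pi_s(1+\lambda\nu_{s-1}).
\]
From $1-e^{-x}\le2x/(2+x)$ we get $\pi_s\ge(s+1)/(s+3)$ by induction. We claim that $1/\nu_s\le1-\lambda+6/(s+2)$. This holds for $s=0$, since $1/\nu_0=e^\lambda<3$. If it holds for $s-1$, then with $\epsilon=6/(s+1)$,
\[
\frac1{\nu_s}\le\frac{1-\lambda+\epsilon}{\pi_s(1+\epsilon)}\le\frac{s+3}{s+7}\,(1-\lambda+\epsilon)\le1-\lambda+\frac6{s+2}.\qedhere
\]
\end{proof}

Call a time \emph{regular} if every cluster contains a node that loses nothing, no node loses more than $L$ packets, and no packet is lost by more than $L$ receivers. A given time is irregular with probability at most
\[
N(1-e^{-1})^m+2N/\lceil L\rceil!\le1/N.
\]

We also need a bound on randomly selected columns. An event is \emph{decreasing} if it is preserved when lost packets are changed into received ones.

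\begin{lemma}\label{lem:sample}
Attach fixed vectors $v_l$ to at most $N^2$ links $l$. Suppose that $\|v_l\|^2\le\tau$ for all $l$ and that $\|q\sum_lv_lv_l^T\|\le\tau$. Then, at a given time,
\[
\bigl\|[v_l]_{l\text{ lost}}\bigr\|^2\le L\tau
\]
except with probability $N^{-3}$. The same holds conditionally on any decreasing event of positive probability.
\end{lemma}

\begin{proof}
We use the following form of the matrix Chernoff inequality~\cite[Theorem~1.1]{Tropp}. If $M_l$ are independent positive semidefinite matrices of dimension $k$ with $\|M_l\|\le\tau$ and $\|\sum_l\E M_l\|\le\tau$, then $\Pr(\|\sum_lM_l\|\ge x\tau)\le k(e/x)^x$ for $x\ge1$. Applied in the span of the $v_l$, it bounds the failure probability by $N^2(e/L)^L\le N^{-3}$.

The failure event is increasing in the set of lost packets. Harris's inequality~\cite{Harris} states that, under a product measure, an increasing and a decreasing event are nonpositively correlated. This gives the second claim.
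\end{proof}

\subsection{Propagation of the Deficits}

We now move the origin of time to an arbitrary instant later than $L+1$, and condition on the losses at negative times. Fix a cluster $a_0$ and put $w=Z_{a_0}(0)$.

For $0\le t\le n+1$, call node $i$ \emph{short at time $t$} if $T_i(t)$ is a tree with at most $L^4$ points, none of them at a negative time. We will use three immediate facts.
\begin{itemize}
\item If $i$ is short at time $t$, then $\chi_i(t)$ is supported on positive times, where $w$ vanishes.
\item If $i$ is short at time $t\ge1$, then every $j\in S_i(t)$ is short at time $t-1$.
\item If the times $0,\dots,t$ are regular, then each coordinate lies in the support of $\chi_i(t)$ for at most $L^{n+1}$ short nodes $i$.
\end{itemize}
Let $\Gamma_t$ be the event that the times $0,\dots,t$ are regular and that
\begin{equation}\label{eq:near}
\|Z_a(s)-w\|\le L^6\sqrt D\qquad\text{for all clusters $a$ and all }0\le s\le t+1 .
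\end{equation}
It is determined by the losses up to time $t$.

\begin{lemma}\label{lem:main}
There are events $\Omega_0\supseteq\dots\supseteq\Omega_{n+1}$ with $\Omega_t\subseteq\Gamma_t$ and $\Pr(\Gamma_t\setminus\Omega_t)\le t/N$, such that the following holds. On $\Omega_t$, every cluster $a$ has a set $G_a(t)\subseteq\Nb_a$ of nodes that are short at time $t$, and vectors $f_{a,i}(t)\in V_a(t)$ for $i\in G_a(t)$, with these properties:
\begin{itemize}
\item[(i)] the arrays $\chi_i(t)$, $i\in G_a(t)$, have disjoint supports;
\item[(ii)] $f_{a,i}(t)=0$ if $\xi_i(t)=0$, and for every $S\subseteq G_a(t)$,
\[
V_a(t)\ominus\spn\{z_i(t):i\in\Nb_a\setminus S\}=\spn\{f_{a,i}(t):i\in S\};
\]
\item[(iii)] $\|[f_{a,i}(t)-\xi_i(t)]_{i\in G_a(t)}\|\le\delta_t$;
\item[(iv)] $|\ip{\1}{f_{a,i}(t)-\xi_i(t)}|\le\delta_t$ and $|\ip{w}{f_{a,i}(t)}|\le\delta_t$ for $i\in G_a(t)$.
\end{itemize}
The event $\Omega_t$, the sets and the vectors are determined by the losses up to time $t$. The number $\mu_a(t)$ of nodes of $\Nb_a\setminus G_a(t)$ that are short at time $t$ satisfies
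\begin{equation}\label{eq:missing}
\E\bigl[1_{\Omega_t}\mu_a(t)\bigr]\le3(t+1)DL^{-14}.
\end{equation}
\end{lemma}

\begin{proof}
At each regular time, \emph{reserve} in every cluster one node that loses nothing. For $t=0$ take $\Omega_0=\Gamma_0$, let $G_a(0)$ consist of the unreserved nodes of $\Nb_a$ that lose nothing, and put $f_{a,i}(0)=0$. Each of these nodes holds the same vector as a reserved node, so (ii) holds. The other properties are clear, and $\mu_a(0)=r\le DN^{-\alpha}$.

Let $t\ge1$. Condition on the losses up to time $t-1$, and suppose that $\Omega_{t-1}$ holds. Fix a cluster $a$ and write
\[
\delta=\delta_{t-1},\qquad\chi'_j=\chi_j(t-1),\qquad\xi'_j=\xi_j(t-1),\qquad f'_{ij}=f_{[i],j}(t-1).
\]
The symbols $S_i,z_i,\eta_i,\xi_i$ refer to time $t$. Under the conditioning, the sets $S_i$ are independent and $z_i$ is a function of $S_i$.

\medskip\noindent\emph{Step 1: exceptional nodes.}
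Call the link $(i,j)$, from sender $j$ to receiver $i$, \emph{admissible} if $i\in\Nb_a$, $j\in G_{[i]}(t-1)$ and $j\notin a$. Put
\[
\Sigma=q\sum_{(i,j)\text{ admissible}}\chi'_j\chi_j'^{\,T}.
\]
A sender outside $a$ has at most $m\kappa$ receivers in $\Nb_a$. The matrix $[\chi'_j]_{j\text{ short}}$ has column sums at most $L^4$ and row sums at most $L^{n+1}$, so its squared norm is at most $L^{n+5}$. Since $qm\le1/r$, \eqref{eq:params} gives
\begin{equation}\label{eq:Sigma}
\|\Sigma\|\le\rho,\qquad\tr\Sigma\le qD^2L^4\le DL^4 .
\end{equation}

Two distinct admissible links $(i,j)$ and $(\tilde\imath,\tilde\jmath)$ \emph{clash} if $\ip{\chi'_j}{\chi'_{\tilde\jmath}}\ne0$. For $B\subseteq\Nb_a$, let $P_B$ be the orthogonal projector onto the span of $w$, the $Z_b(t)$ with $b\sim a$, and the $z_i$ with $i\in B$. An admissible link $(i,j)$ is \emph{heavy for $B$} if $\|P_B\chi'_j\|^2>\theta$. This property is monotone in $B$.

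Let $B_0$ consist of the nodes of $\Nb_a$ that have a lost incoming link which is inadmissible or clashes with another lost admissible link. Obtain $B_{s+1}$ from $B_s$ by adding the receivers of all lost admissible links that are heavy for $B_s$. Let $B$ be the final set.

We bound the expected number of short nodes in $B$ by considering four cases.
\begin{itemize}
\item A short node $i$ loses a packet from some $j\notin G_{[i]}(t-1)$. Then $j$ is short at time $t-1$, so this case contributes at most $qm\sum_{b\sim a}\mu_b(t-1)\le\avg_{b\sim a}\mu_b(t-1)$.
\item A node loses a packet from cluster $a$. This contributes at most $qDm\le D/r\le DN^{-\alpha}$.
\item Two lost links clash. The inner products $\ip{\chi'_j}{\chi'_{\tilde\jmath}}$ are integers, so this contributes at most $\tr\Sigma^2\le\rho DL^4$.
\item A node $i$ lies in $B\setminus B_0$. Then one of its lost links is heavy for $\Nb_a\setminus\{i\}$. The projector $P_{\Nb_a\setminus\{i\}}$ is independent of $S_i$ and is dominated by $P_{\Nb_a}$, whose rank is at most $3D$. By Markov's inequality, this contributes at most $\theta^{-1}\E\tr(P_{\Nb_a}\Sigma)\le3D\rho/\theta=3D\theta$.
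\end{itemize}
The total is at most
\begin{equation}\label{eq:count}
\avg_{b\sim a}\mu_b(t-1)+\tfrac12DL^{-14}.
\end{equation}

\medskip\noindent\emph{Step 2: two norm bounds.}
We claim that, except with probability $2N^{-3}$,
\begin{align}
\bigl\|[f'_{ij}-\xi'_j]_{(i,j)\text{ lost and admissible}}\bigr\|^2&\le L\delta^2,\label{eq:norm1}\\
\bigl\|[P_B\chi'_j]_{i\in\Nb_a\setminus B,\ j\in S_i}\bigr\|^2&\le L\theta .\label{eq:norm2}
\end{align}
The first bound follows from Lemma~\ref{lem:sample} with $\tau=\delta^2$, by (iii) at time $t-1$ and $q|\Nb_a|\le1$.

The second needs care, because $B$ depends on all the losses. Fix a possible value $B^*$ of $B$ together with possible values of $S_i$ for $i\in B^*$. These determine $P_{B^*}$. Given these sets $S_i$, we have $B=B^*$ if and only if the following event occurs:
\begin{quote}
every lost link with receiver in $\Nb_a\setminus B^*$ is admissible, clashes with no other lost admissible link, and is not heavy for $B^*$.
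\end{quote}
Necessity follows from the construction. Conversely, on this event $B_0$ is contained in $B^*$ and is determined by the fixed sets $S_i$. By induction and monotonicity, the same is true of every $B_s$. The sequence $(B_s)$ is therefore the same for all configurations in the event. One of them gives $B=B^*$, so all do.

The displayed event is decreasing in the losses of the remaining links, which are independent. Apply Lemma~\ref{lem:sample} with $\tau=\theta$ to the vectors $P_{B^*}\chi'_j$, over the admissible links that have receiver outside $B^*$ and are not heavy for $B^*$. Its hypothesis holds by~\eqref{eq:Sigma}. This proves~\eqref{eq:norm2}.

Let $\Omega_t$ be the event that $\Omega_{t-1}$ and $\Gamma_t$ hold and that~\eqref{eq:norm1} and~\eqref{eq:norm2} hold for every cluster $a$. A union bound gives $\Pr(\Gamma_t\setminus\Omega_t)\le t/N$. Steps 3 and 4, and the construction in Step 5, are deterministic and take place on $\Omega_t$.

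\medskip\noindent\emph{Step 3: deficits outside $B$.}
We will use the following observation twice. Let the columns of $X$ be $0$--$1$ arrays with disjoint supports of sizes between $1$ and $L^5$, and let $\|A-X\|\le1/2$. The singular values of $X$ lie in $[1,L^{5/2}]$, so those of $A$ are at least $1/2$, and
\begin{equation}\label{eq:perturb}
\|(A^TA)^{-1}\|\le4,\qquad\|A(A^TA)^{-1}\|\le2,\qquad\|A^TA-X^TX\|\lesssim\|A-X\| .
\end{equation}

Let $i\in\Nb_a\setminus B$. Its lost links are admissible and do not clash, so $\xi_i=\sum_{j\in S_i}\chi'_j$. This array has at most $L^5$ ones. For different such $i$, these arrays have disjoint supports. By~\eqref{eq:proj} and by (ii) at time $t-1$,
\[
\eta_i=\sum_{j\in S_i}e_{j,t}+\Pi\bigl(\spn\{f'_{ij}:j\in S_i\}\bigr)=\sum_{j\in S_i}\bigl(e_{j,t}+c_{ij}f'_{ij}\bigr),
\]
where we set $c_{ij}=1$ if $\xi'_j=0$. Over the other $j\in S_i$, put $A=[f'_{ij}]$ and $X=[\xi'_j]$. The corresponding coefficients are $c=(A^TA)^{-1}A^T\1$. Since $X^T\1=X^TX\1$,
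\[
c-\1=(A^TA)^{-1}\bigl((A-X)^T\1+(X^TX-A^TA)\1\bigr).
\]
By (iii), (iv), \eqref{eq:perturb} and $|S_i|\le L$, we get $|c_{ij}-1|\lesssim\delta$. Now write
\[
\varepsilon_i=\eta_i-\xi_i=\sum_{j\in S_i}c_{ij}(f'_{ij}-\xi'_j)+\sum_{j\in S_i}(c_{ij}-1)\xi'_j .
\]
As $i$ varies, the first sums combine disjoint groups of at most $L$ columns of the matrix in~\eqref{eq:norm1}, with coefficients bounded by $2$. They form a matrix of norm at most $2L\delta$. The second sums have disjoint supports and norms $\lesssim\delta$. Using (iv) for the scalar products, we conclude that
\begin{equation}\label{eq:eps}
\|[\varepsilon_i]_{i\in\Nb_a\setminus B}\|\lesssim\delta,\qquad|\ip{\1-w}{\varepsilon_i}|\lesssim\delta .
\end{equation}

\medskip\noindent\emph{Step 4: the new vectors.}
Let $J=\{i\in\Nb_a\setminus B:S_i\ne\emptyset\}$. Let $U$ be spanned by the $Z_b(t)$ with $b\sim a$ and the $z_i$ with $i\in B$, and let $P$ be its orthogonal projector. Since time $t$ is regular, $V_a(t)=U+\spn\{\eta_i:i\in J\}$. Now put
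\[
X=[\xi_i]_{i\in J},\qquad A=[\eta_i-P\eta_i]_{i\in J},\qquad F=[f_i]_{i\in J}=A(A^TA)^{-1}X^TX .
\]
By~\eqref{eq:norm2},
\begin{equation}\label{eq:PX}
\|PX\|\le\|P_BX\|\le L\sqrt\theta\le L\delta .
\end{equation}
Together with~\eqref{eq:eps}, this gives $\|A-X\|\lesssim\delta$. So~\eqref{eq:perturb} applies and $F$ is well defined. From $F-A=A(A^TA)^{-1}(X^TX-A^TA)$ we obtain
\begin{equation}\label{eq:FX}
\|F-X\|\lesssim\delta .
\end{equation}
Set $f_i=0$ for the nodes that lose nothing.

The $f_i$ lie in $V_a(t)\ominus U$, and $F^T[\eta_i]_{i\in J}=X^TX$ is diagonal and invertible. Let $S\subseteq\Nb_a\setminus B$ contain no reserved node. Then
\[
\spn\{z_i:i\in\Nb_a\setminus S\}=U+\spn\{\eta_i:i\in J\setminus S\}.
\]
This space has codimension $|S\cap J|$ in $V_a(t)$, and it is orthogonal to the independent vectors $f_i$, $i\in S\cap J$. Thus the identity in (ii) holds for $S$.

\medskip\noindent\emph{Step 5: the scalar bounds.}
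Since $f_i\perp Z_a(t)$, we have $\ip{w}{f_i}=\ip{w-Z_a(t)}{f_i}$. The vector $w-Z_a(t)$ lies in the range of $P_B$. So~\eqref{eq:near}, \eqref{eq:PX} and~\eqref{eq:FX} give
\[
\sum_{i\in J}\ip{w}{f_i}^2\lesssim\delta^2D .
\]
Since $f_i-\eta_i\in V_a(t)$, we have $\ip{\1-w}{f_i-\eta_i}=\ip{Z_a(t+1)-w}{f_i-\eta_i}$. So~\eqref{eq:near}, \eqref{eq:eps} and~\eqref{eq:FX} give
\[
\sum_{i\in J}\ip{\1-w}{f_i-\eta_i}^2\lesssim\delta^2D .
\]
After discarding at most $2DL^{-14}$ indices, every term of both sums is $\lesssim\delta^2$. For the remaining indices, $\ip{w}{\xi_i}=0$ and~\eqref{eq:eps} yield
\[
|\ip{\1}{f_i-\xi_i}|=\bigl|\ip{w}{f_i}+\ip{\1-w}{f_i-\eta_i}+\ip{\1-w}{\varepsilon_i}\bigr|\lesssim\delta .
\]

Let $G_a(t)$ consist of the short nodes of $\Nb_a\setminus B$ that are neither reserved nor discarded, and put $f_{a,i}(t)=f_i$. Properties (i) and (ii) follow from Steps 3 and 4. The exponents hidden in $\lesssim$ do not depend on $t$ or $C_0$, so (iii) and (iv) hold once $C_0$ exceeds them. Finally, $\Nb_a$ contains $r\le\frac12DL^{-14}$ reserved nodes. By~\eqref{eq:count},
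\[
\E[1_{\Omega_t}\mu_a(t)]\le\avg_{b\sim a}\E[1_{\Omega_{t-1}}\mu_b(t-1)]+3DL^{-14},
\]
which proves~\eqref{eq:missing}.
\end{proof}

\subsection{Growth of the Information}

The quantity $M(t)=\avg_a\max_{i\in a}I_i(t)$ is nondecreasing. At a regular time it equals $\avg_a\|Z_a(t)\|^2$. If $t-1$ is regular and $a\sim b$, then~\eqref{eq:proj} gives
\begin{equation}\label{eq:ZZ}
\|Z_a(t)\|^2-\|Z_b(t-1)\|^2=\|Z_a(t)-Z_b(t-1)\|^2 .
\end{equation}
Put $\ell=\lfloor L\rfloor$. The \emph{window} around the chosen origin is the interval $[-\ell,n+2+\ell]$, of length at most $3L$. Call it \emph{fast} if $M$ increases over it by more than $DL^8$.

\begin{lemma}\label{lem:window}
Given the losses before the window, with probability at least $1-L^{-6}$ either the window is fast or
\begin{equation}\label{eq:gain}
M(n+2)-M(n+1)\ge D\bigl(W(n)+W(n+1)-1/L\bigr).
\end{equation}
\end{lemma}

\begin{proof}
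Suppose that all times of the window are regular and that it is not fast. By~\eqref{eq:ZZ} and $\operatorname{diam}H\le\ell$,
\[
M(-\ell)\le\|Z_a(s)\|^2\le M(n+2+\ell)\qquad\text{for all $a$ and }0\le s\le n+2 .
\]
Hence $\|Z_a(s)-Z_b(s-1)\|\le L^4\sqrt D$ for $a\sim b$ and $1\le s\le n+2$. We can pass from $Z_a(s)$ to $Z_a(0)$ in $s$ such steps, and from there to $w$ in at most $2\ell$ steps that alternate between times $0$ and $1$. So $\Gamma_{n+1}$ holds.

By Lemma~\ref{lem:main} and Markov's inequality, we may also assume that $\Omega_{n+1}$ holds and that
\begin{equation}\label{eq:fewmissing}
\avg_a\bigl(\mu_a(n)+\mu_a(n+1)\bigr)\le DL^{-6}.
\end{equation}
The excluded events, including irregular times, have probability at most $(4L+1)/N+6L^{-7}\le L^{-6}$.

Write $\delta=\delta_{n+1}$. For $t\in\{n,n+1\}$, put $Y_a(t)=\sum_{i\in G_a(t)}\chi_i(t)$, which is a $0$--$1$ array by (i). We show that $Z_a(t+1)$ gives almost full weight to $Y_a(t)$, whereas averages of neighboring arrays $Y_b(t)$ receive almost none.

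For $i\in G_a(t)$ and $f_i=f_{a,i}(t)\in V_a(t)$, we have $\ip{Z_a(t+1)}{e_{i,t+1}}=1$ and
\[
\ip{Z_a(t+1)}{\xi_i(t)}=\ip{\1-w}{f_i}-\ip{Z_a(t+1)-w}{f_i-\xi_i(t)} .
\]
Summing over $i$ and using (iii), (iv) and~\eqref{eq:near}, we get
\begin{equation}\label{eq:own}
\bigl|\ip{Z_a(t+1)}{Y_a(t)}-\|Y_a(t)\|^2\bigr|\lesssim\delta D .
\end{equation}

Next, split $\avg_{b\sim a}Y_b(t)$ into the contributions of the $\chi_i(t)$ with $i\notin a$ and with $i\in a$. The first part has entries at most $(\kappa/r)L^{n+1}$, with sum at most $DL^4$. The second has entries at most $L^{n+1}$, with sum at most $mL^4=DL^4/r$. By~\eqref{eq:params}, each has squared norm at most $\rho D$. Both are orthogonal to $w$, so~\eqref{eq:near} gives
\begin{equation}\label{eq:cross}
\bigl|\avg_{b\sim a}\ip{Z_a(s)}{Y_b(t)}\bigr|\lesssim\delta D\qquad(0\le s\le n+2).
\end{equation}

For $a\sim b$, apply $\|x\|^2\ge2\ip{x}{y}-\|y\|^2$ with
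\[
x=Z_a(n+2)-Z_b(n+1),\qquad y=Y_a(n+1)-Y_b(n).
\]
Here $\|y\|^2\le\|Y_a(n+1)\|^2+\|Y_b(n)\|^2$, since the entries of both arrays are nonnegative. Average over all ordered pairs $a\sim b$. As $H$ is regular, \eqref{eq:ZZ}, \eqref{eq:own} and~\eqref{eq:cross} yield
\[
M(n+2)-M(n+1)\ge\avg_a\|Y_a(n+1)\|^2+\avg_a\|Y_a(n)\|^2-DL^{-2}.
\]
Every node counted in $W(t)$ is short at time $t$, so $\avg_a\|Y_a(t)\|^2\ge DW(t)-L^4\avg_a\mu_a(t)$. Now~\eqref{eq:gain} follows from~\eqref{eq:fewmissing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Return to the original time axis and consider the windows around all origins later than $L+1$. Say that a window \emph{fails} if it is not fast and violates~\eqref{eq:gain}. This event is determined by the losses up to the end of the window. Windows whose origins are congruent modulo $\lceil4L\rceil$ are disjoint. Apply Lemma~\ref{lem:window} and the strong law for bounded martingale differences in each residue class. It follows that the failing windows almost surely have upper density at most $L^{-6}$. By the ergodic theorem, the time average of $W$ converges almost surely to $\bar W$.

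Let $t$ be large and suppose that $M(t)\le2DLt$. Each increment of $M$ belongs to at most $3L$ windows, so $[0,t]$ contains at most $3LM(t)/(DL^8)\le6tL^{-6}$ fast windows. Sum~\eqref{eq:gain} over the windows in $[0,t]$ that neither are fast nor fail. They concern distinct increments of $M$, and $W\le L^4$. Therefore
\[
\frac{M(t)}t\ge D\Bigl(2\bar W-\frac1L-\frac{14}{L^2}\Bigr)-o(1).
\]
By Lemma~\ref{lem:basic}, almost surely
\[
R\ge\liminf_t\frac{M(t)}t\ge2D\min\{L,\ \bar W-1/L\}.
\]
Since $n$ is of order $L/\ln L$, the theorem follows from Lemma~\ref{lem:gw}.
\end{proof}

\section{Non-identical Loss Probabilities}
\label{sec:nonid}

When links may have different loss probabilities, a link that rarely delivers can release a large batch of measurements at once. If a second node keeps the estimate from before the delivery, the batch can be recovered by subtraction, as in a channel filter~\cite{GD}. The minimum variance rule does at least as well as this subtraction.

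\begin{theorem}\label{thm:nonid}
For every clustered network $H[m]$ with $m\ge4$, there are reception probabilities $p_{ij}\in(0,1)$ on its links such that $R\ge(1-3/m)N$ almost surely.
\end{theorem}

\begin{proof}
In each cluster choose a relay $y$ and two further nodes $g,g'$. Let $\mathcal A$ be the set of the remaining $m-3$ nodes, choose $h\in\mathcal A$, and put $\mathcal C=\mathcal A\cup\{g,g'\}$. The following links are \emph{strong} and have reception probability $1-\epsilon^2$:
\begin{itemize}
\item the links from $\mathcal C\setminus\{h\}$ to $h$;
\item the links between $g$ and $g'$, and those from $g$ and $g'$ to $y$;
\item the links between the relays of adjacent clusters.
\end{itemize}
The link from $h$ to $g$ has reception probability $\epsilon$, and a delivery on it is an \emph{opening}. All other links are \emph{weak} and have reception probability $\epsilon^2$. A time is \emph{normal} if all strong links deliver and no weak link does.

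Consider an opening at time $t$, and let $s\ge2$ be the time of the previous opening in the same cluster. Call the opening \emph{clean} if all times in $[s-1,t+N]$ are normal and no other opening occurs anywhere during $[t,t+N]$. We compute the effect of a clean opening.

If node $i$ hears at time $u$ every node that $j$ hears, then $\ip{\1-z_i(u)}{z_j(u)}=0$. So $\Pi$ of the span of $z_i(u)$ and any such vectors $z_j(u)$ is $z_i(u)$. At normal times, this applies to $i=h$ with any $j\in\mathcal C$, and to $i=g$ with $j=g'$. Hence
\begin{align*}
z_h(u)&=z_h(u-1)+\textstyle\sum_{j\in\mathcal C}e_{j,u}&&(s\le u\le t),\\
z_g(u)&=z_h(u-1)+e_{h,u}+e_{g,u}+e_{g',u}&&(u\in\{s,t\}),\\
z_{g'}(u)&=z_g(u-1)+e_{g,u}+e_{g',u}&&(s<u\le t),
\end{align*}
and $z_g(u)=z_{g'}(u)$ for $s<u<t$. It follows that
\[
\zeta=z_g(t)-z_{g'}(t)=\sum_{u=s}^{t-1}\sum_{j\in\mathcal A}e_{j,u}-e_{h,s}+e_{h,t}
\]
is a $0$--$1$ array with $(m-3)(t-s)$ ones.

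During $[s,t]$, packets leave $\mathcal A$ only at the two openings. The first packet involves no measurement in the support of $\zeta$, and the second has reached only $g$ by time $t$. So $\ip{z_y(t)}{\zeta}=0$. At time $t+1$ the relay hears $g$ and $g'$. Taking $v=z_y(t)+\zeta+e_{y,t+1}$ in~\eqref{eq:proj} gives
\[
I_y(t+1)\ge I_y(t)+(m-3)(t-s)+1 .
\]

Let $\Phi(u)=\min_yI_y(u)-u$, where the minimum is over all relays. By~\eqref{eq:pyth}, $\Phi$ is nondecreasing, and a clean opening gives $\Phi(t+N)\ge\Phi(t)+(m-3)(t-s)$. The intervals $[t,t+N]$ of distinct clean openings are disjoint.

In a given cluster and at a given time, an opening with $t-s=k$ has probability $\epsilon^2(1-\epsilon)^{k-1}$. Given this event, it fails to be clean with probability at most $N^2\epsilon^2(k+N+2)+N(N+1)\epsilon$. The ergodic theorem and Lemma~\ref{lem:basic} give, almost surely,
\[
R\ge1+\frac Nm(m-3)\sum_{k\ge1}k\,\epsilon^2(1-\epsilon)^{k-1}\bigl(1-N^2\epsilon^2(k+N+2)-N(N+1)\epsilon\bigr).
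\]
We have $\sum_kk\epsilon^2(1-\epsilon)^{k-1}=1$ and $\sum_kk^2\epsilon^2(1-\epsilon)^{k-1}\le2/\epsilon$. So the sum above tends to $1$ as $\epsilon\to0$, and any sufficiently small $\epsilon$ proves the theorem.
\end{proof}

\section{Performance Analysis}
\label{sec:perf}

We now express the results in terms of the error variance averaged over both noise and losses, which is the criterion analyzed in~\cite{FSJS}. Let $\mathrm{MSE}_i(t)=\E[\sigma^2/I_i(t)]$, and let $\mathrm{MSE}^0_i(t)$ be its value on the same network with perfect links.

\begin{corollary}\label{cor:mse}
Let $H$ be vertex-transitive. Under the assumptions of Theorem~\ref{thm:iid}, every node $i$ satisfies
\[
\limsup_{t\to\infty}\frac{\mathrm{MSE}_i(t)}{\mathrm{MSE}^0_i(t)}\le1-\lambda+C\,\frac{\ln\ln N}{\ln N}.
\]
For $m\ge4$ and the probabilities of Theorem~\ref{thm:nonid}, the same upper limit is at most $2D/((1-3/m)N)$.
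\end{corollary}

\begin{proof}
We have $t/I_i(t)\le1$. By Fatou's lemma, an almost sure bound $R\ge R_0$ therefore implies $\limsup_tt\,\mathrm{MSE}_i(t)\le\sigma^2/R_0$. By Proposition~\ref{prop:perfect}, $\lim_tt\,\mathrm{MSE}^0_i(t)\ge\sigma^2/(2D)$.
\end{proof}

\begin{example}
Let $p$ be an odd prime. Consider the Cayley graph on $\Z_p^3$ in which the neighborhood of $0$ is $\{(x,\pm x^2,y):x,y\in\Z_p\}$. It equals $H[p]$, where $H$ is the Cayley graph on $\Z_p^2$ defined by $\{(x,\pm x^2)\}$. Thus $N=p^3$ and $r=2p-1$.

A common point of the neighborhoods of $0$ and $(u,v)\ne0$ in $H$ gives a solution of $\pm x^2-v=\pm(x-u)^2$. There is at most one solution for each choice of equal signs, and at most two for each choice of opposite signs. So $\kappa\le6$. For $u\ne0$ the equation with equal signs is solvable, so $\operatorname{diam}H\le3$.

Hence~\eqref{eq:assume} holds with $\alpha=1/4$ for large $p$. The loss probability $q=1/D\sim N^{-2/3}/2$ divides the long-run mean square error of every node by at least a constant times $\ln N/\ln\ln N$.
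\end{example}

\begin{example}
Let $H$ be a cycle and $m=4$. The network is a Cayley graph on $\Z_N$ with $D=12$. With perfect links, $R<24$ however long the ring is. With the probabilities of Theorem~\ref{thm:nonid}, $R\ge N/4$.
\end{example}

\section{Conclusions and Future Work}
\label{sec:concl}

For a constant signal and exact covariances, the unconstrained minimum variance rule can be far more accurate with lossy links than with perfect ones. Losses create differences between otherwise equal estimates, and these differences carry recent measurements separately from the common past. On the clustered networks of Theorem~\ref{thm:iid}, identical and vanishing loss probabilities suffice for an unbounded improvement.

That theorem is a lower bound, and its constants are far from practical network sizes. We do not know whether $2D/(1-\lambda)$ is the true asymptotic rate for $\lambda<1$, how large the rate is at $\lambda=1$, or whether $R/D$ is unbounded for $\lambda>1$. It also remains to determine whether the effect persists without clusters, with covariances estimated from data, or when a time-varying signal is tracked under a bias constraint.

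\end{document}
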